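# THE SIZE OF DEPENDENCY MODELS

Claude

*Autonomous unpublished manuscript*

**Almost No Dependency Model of Real-Valued Variables Has a Discrete Realization**

## ABSTRACT

The space needed to represent a dependency model over $n$ variables perfectly is determined for three classes of models. It is $\Theta(n2^n)$ bits for arbitrary (or real-valued) random variables, $\Theta(n2^n)$ bits for finite relations, and $(1/16+o(1))n^22^n$ bits for semi-graphoids. The probabilistic lower bound is attained by integer linear functions, modulo one, of finitely many independent uniform variables. As a consequence, for large $n$, only a doubly exponentially small fraction of the probabilistic models can be realized by discrete variables, or by any distribution with a density relative to a product measure. The same bound applies to the models described by a structural imset, or by an entropy function with values in any abelian group.

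## INTRODUCTION

A dependency model over $N=\{1,\dots,n\}$ is a collection of statements $I(A,K,B)$, read "$A$ is independent of $B$ given $K$", about disjoint subsets of $N$. Statements with $A$ or $B$ empty are always included, and unions are written by juxtaposition. The model is a *semi-graphoid* if it is symmetric in $A$ and $B$ and obeys

$$I(A,K,BC)\iff I(A,K,B)\wedge I(A,KB,C).$$

A model is *probabilistic* if it lists exactly the conditional independencies of some random variables $X_1,\dots,X_n$, with no restriction on their ranges. It is *relational* if it lists exactly the embedded multivalued dependencies of a finite nonempty relation [Fagin, 1977]. In that case $I(A,K,B)$ means that for any two tuples which agree on $K$, some tuple agrees with the first on $KA$ and with the second on $KB$. Models of both kinds are semi-graphoids.

Verma and Pearl [1988] motivate influence diagrams, which record only part of a model, by the result of [Verma, 1987] that recording all of a model takes exponential space in each of these three classes. The cost in question is the logarithm of the number of models (logarithms are to base 2). That many bits suffice, and no encoding saves more than a constant number of bits on average.

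Later work concentrated on distributions to which information theory applies. Studený [2005] showed that discrete variables have $2^{2^{\Omega(n)}}$ models. He also gave a perfect representation, the *structural imset*, for every distribution of finite multiinformation. The models so represented correspond to faces of the cone of submodular functions, which for large $n$ has between $2^{2^{n-2}}$ and $n^{2^n}$ extreme rays [Loho, Padrol and Poullot, 2025]. Boege and Kahle [2020] constructed $2^{\Omega(n2^n)}$ gaussoids, a special kind of semi-graphoid, but their construction supplies no random variables.

This paper finds the order of the cost for all three classes (Table 1). The main result is the second row. Comparison with the last row shows that the information-theoretic description, which covers every discrete model, misses almost every probabilistic one.

| Class of models | Logarithm of the number of models | Theorems |
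|---|---|---|
| Semi-graphoids | $(1/16+o(1))\,n^22^n$ | 5 |
| Probabilistic | between $(n-1)2^n/24$ and $2n\,2^n$ | 1, 2 |
| Relational | between $(n-1)2^n/24$ and $2n\,2^n$ | 1, 4 |
| Realizable with a density relative to a product measure | at most $4\cdot2^n\log n$, for $n\ge5$ | 3 |

Table 1: the size of dependency models

A statement $I(a,K,b)$ about single variables $a$ and $b$ is *elementary*, and is identified with $I(b,K,a)$. Its *order* is $|K|$ and its *scope* is $Kab$. The number of elementary statements is

$$q=\sum_t\binom nt\binom t2=n(n-1)2^{n-3}.$$

Two standard facts are used throughout. First, a semi-graphoid is determined by its elementary statements. It contains $I(A,K,B)$ if and only if it contains $I(a,L,b)$ for all $a\in A$, $b\in B$ and $K\subseteq L\subseteq KAB\setminus ab$ [Matúš, 1992].

Second, if the families $(X_i)$ and $(X_i')$ are independent of each other, then the model of their *product* $((X_i,X_i'))_{i\in N}$ is the intersection of their models. The same holds for the direct product of two nonempty relations.

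## A PERFECT REPRESENTATION

Unrestricted random variables need not have finite entropies. A substitute is available if each variable is given a function of its own. The monotonicity used below also underlies the cyclic inference rules of [Sagiv and Walecka, 1982; Studený, 1992].

**Lemma 1:** Let $M$ be probabilistic or relational, and let $a\in N$. There is a real function $f$ on the subsets of $N\setminus a$, nondecreasing under inclusion, such that $I(a,K,b)\in M$ if and only if $f(K)=f(Kb)$.

**Proof:** For random variables, $I(a,K,b)$ holds if and only if $P(E\mid X_{Kb})=P(E\mid X_K)$ almost surely, for every event $E$ determined by $X_a$. Choose one witnessing event for each statement $I(a,K,b)$ which fails. Summing over these finitely many events, put

$$f(S)=\sum_E\mathbb E\big[P(E\mid X_S)^2\big].$$

Conditional expectation is an orthogonal projection, so

$$f(Kb)-f(K)=\sum_E\mathbb E\big[(P(E\mid X_{Kb})-P(E\mid X_K))^2\big].$$

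This is nonnegative, and it vanishes exactly when $I(a,K,b)$ holds.

For a relation $R$ and a tuple $t\in R$, let $V(t,S)=\{u_a:u\in R,\ u_S=t_S\}$. This set shrinks as $S$ grows, and $I(a,K,b)$ holds if and only if $V(t,K)=V(t,Kb)$ for every $t$. Take $f(S)=-\sum_t|V(t,S)|$. □

The values of $f$ need not be stored. It is enough to store the sum of a basis of its tight inequalities, in the spirit of Studený's imsets and of the face counting in [Graham, Yao and Yao, 1980].

**Theorem 1:** Every probabilistic or relational model over $n$ variables can be recovered from a string of $2n\,2^n$ bits.

**Proof:** Fix $a$, take $f$ from Lemma 1, and let $m=2^{n-1}$. Form a graph on the $m$ subsets of $N\setminus a$ by linking $K$ to $Kb$ whenever $I(a,K,b)\in M$. Choose a spanning tree in each component. Writing $e_S$ for the unit vector at $S$, let

$$d_a=\sum(e_{Kb}-e_K),$$

where the sum runs over the links of these trees. Then $M$ obeys the following rule:

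> $I(a,K,b)\in M$ if and only if $g(K)=g(Kb)$ for every nondecreasing $g$ with $\langle g,d_a\rangle=0$.

For the if direction, take $g=f$. For the only if direction, note that $\langle g,d_a\rangle$ is the sum of the nonnegative increments of $g$ along the tree links. If this sum is zero, then $g$ is constant on each component.

The absolute values of the $m$ entries of $d_a$ add up to less than $2m$. Write each entry as a sign bit, followed by its absolute value in unary and a terminating zero. This takes at most $4m$ bits, and can be padded to exactly that length. The $n$ vectors together take $4mn=2n\,2^n$ bits. □

## PROBABILISTIC MODELS

The lower bound is best understood from an example. Let $U$ and $V$ be independent and uniform on $[0,1)$, and put

$$X_1=U,\qquad X_2=V,\qquad X_3=U+V,\qquad X_4=U-V\pmod 1.$$

Any two of these variables are independent. Any two also determine the others, except that $X_3$ and $X_4$ leave two possibilities for $(U,V)$. Thus every elementary statement of order 0 or 2 holds, except $I(1,34,2)$.

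This cannot happen with finite ranges. There, conditional mutual information $i$ obeys the identity

$$i(1;2|34)+i(3;4|12)+i(1;3)+i(2;4)=i(1;3|24)+i(2;4|13)+i(1;2)+i(3;4),$$

so if seven of the terms vanish, the eighth does too. The example escapes because doubling maps the circle onto itself without being one-to-one.

The construction below makes a single statement fail in this way while keeping small sets of variables independent. It needs many coefficients whose differences are invertible. Sequences of that kind were studied in [Lenstra, 1977].

**Lemma 2:** For every $n$ there is a commutative ring $\Lambda$, with additive group $\mathbb Z^d$ for some $d\ge1$, containing elements $\lambda_1,\dots,\lambda_n,\mu$ such that:

1. $\lambda_i-\lambda_j$ is a unit whenever $i\ne j$;
2. $\mu-\lambda_j$ is a unit whenever $j\ne1$;
3. $\Lambda/(\mu-\lambda_1)$ is finite and nonzero.

**Proof:** Let $A$ be a nonzero commutative ring, free of finite rank over $\mathbb Z$, which contains $\lambda_1,\dots,\lambda_j$ with unit differences. Given $c_1,\dots,c_j\in A$, Lagrange interpolation yields a polynomial over $A$ of degree less than $j$ with value $c_i$ at $\lambda_i$. Adding $\prod_i(z-\lambda_i)$ gives a monic polynomial $P$ of degree $j$ with the same values. The ring $A'=A[z]/(P)$ contains $A$, is again free of finite rank, and satisfies

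$$A'/(z-\lambda_i)\cong A/(c_i).$$

If every $c_i$ is 1, then every $z-\lambda_i$ is a unit, and $z$ can serve as $\lambda_{j+1}$. Start from $A=\mathbb Z$ and $\lambda_1=0$, and repeat until there are $n$ elements. Then extend once more with $c_1=2$ and the other $c_i$ equal to 1, and let $\mu=z$. □

Multiplication by an element of $\Lambda$ is an integer $d\times d$ matrix, so $\Lambda$ acts on the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$. Units act as automorphisms. By part 3, the determinant of $\mu-\lambda_1$ has absolute value at least 2. This element therefore maps $\mathbb T$ onto itself with a finite nontrivial kernel.

Call a family of random vectors *toric* if $X_i=A_iU \bmod 1$, where the $A_i$ are integer matrices and $U$ is uniform on a finite-dimensional unit cube. Products of toric families are toric. A Borel injection turns each vector into a single real variable without changing the model.

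**Lemma 3:** Let $T\subseteq N$ have $t\ge2$ elements, and let $a,b\in T$ be distinct. There is a toric family $(X_i)_{i\in T}$, with values in $\mathbb T$, such that:

1. any $t-2$ of the variables are mutually independent;
2. $I(x,T\setminus xy,y)$ holds for every pair $\{x,y\}\subseteq T$ other than $\{a,b\}$;
3. $I(a,T\setminus ab,b)$ fails.

**Proof:** If $t=2$, let $X_a=X_b$ be uniform. Otherwise put $\alpha_a=\lambda_1$ and $\alpha_b=\mu$, and let the remaining $\alpha_i$, $i\in T$, be $\lambda_2,\dots,\lambda_{t-1}$. Let $X$ be uniform (Haar distributed) on the compact group

$$G=\Big\{\xi\in\mathbb T^T:\ \sum_i\xi_i=0,\ \ \sum_i\alpha_i\xi_i=0\Big\}.$$

Fix a pair $\{x,y\}$ and the coordinates outside it. The two equations become $\xi_x+\xi_y=r$ and $\alpha_x\xi_x+\alpha_y\xi_y=s$, where $r$ and $s$ are known. Equivalently,

$$\xi_y=r-\xi_x,\qquad(\alpha_x-\alpha_y)\xi_x=s-\alpha_yr.$$

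Every difference $\alpha_x-\alpha_y$ acts surjectively, so $G$ projects onto $\mathbb T^{T\setminus xy}$. A continuous surjective homomorphism of compact groups carries the uniform distribution to the uniform distribution. This proves part 1.

If $\{x,y\}\ne\{a,b\}$, the difference is a unit, and all of $X$ is an integer linear function of the uniform vector $X_{T\setminus xy}$. This proves part 2. Such a pair exists because $t\ge3$, so it also shows that the family is toric.

Given $X_{T\setminus ab}$, the variable $X_a$ is uniform on a coset of the kernel of $\mu-\lambda_1$, and $X_b=r-X_a$. The coset has at least two points, so part 3 follows. □

The next lemma makes all statements of high order true. It uses the threshold scheme of [Shamir, 1979], in the form for abelian groups due to [Desmedt and Frankel, 1994].

**Lemma 4:** Let $(X_i)_{i\in N}$ be a toric family with values in $\mathbb T$, and let $2\le t\le n$. There is a toric family which agrees with $X$ on every elementary statement whose scope has at most $t$ elements, and which satisfies every elementary statement of order at least $t+1$.

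**Proof:** Regard $X$ as one element of $\mathbb T^N$. Let $Z_0,\dots,Z_{t-1}$ be uniform on $\mathbb T^N$, independent of each other and of $X$. Put

$$Y_i=Z_0+\lambda_iZ_1+\dots+\lambda_i^{t-1}Z_{t-1}+\lambda_i^tX,\qquad W_i=(X_i,Y_i).$$

The family $W$ is toric. Every square Vandermonde matrix in distinct $\lambda_i$ has a unit determinant, and so is invertible over $\Lambda$.

It follows that, given $X$, any $t$ of the $Y_i$ are independent and uniform. On a scope of at most $t$ elements, $W$ is thus the product of $X$ with a mutually independent family, and has the same statements as $X$.

It also follows that any $t+1$ of the $Y_i$ determine $X$ and all the $Z_j$. Given $t+1$ of the $W_i$, all the others are therefore constant, and hence independent. □

Call a set $F$ of statements *free* in a class of models if every subset of $F$ has the form $M\cap F$ for some $M$ in the class. A free set forces the class to have at least $2^{|F|}$ members. The scopes of the free set below are spaced by the codes of [Graham and Sloane, 1980], much as codes were used to count matroids in [Knuth, 1974].

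**Theorem 2:** For every $n\ge2$ there is a set $F$ of at least $(n-1)2^n/24$ elementary statements which is free in the class of toric models.

**Proof:** For each $t$, divide the $t$-element subsets of $N$ into $n$ classes according to the sum of their elements modulo $n$. Let $\mathcal C_t$ be a largest class. Exchanging one element changes the sum, so two distinct members of $\mathcal C_t$ share at most $t-2$ elements.

At least $q/n$ elementary statements have their scope in $\bigcup_t\mathcal C_t$. Divide these into three classes according to the size of the scope modulo 3, and let $F$ be a largest class. Then

$$|F|\ge \frac q{3n}=\frac{(n-1)2^n}{24}.$$

Let $\sigma=I(a,T\setminus ab,b)\in F$, and let $t=|T|$. Take the family of Lemma 3 on $T$, set $X_i=0$ outside $T$, and apply Lemma 4. The resulting family violates $\sigma$. Any other statement of $F$, with scope $T'$, falls under one of three cases.

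1. If $T'=T$, it holds by part 2 of Lemma 3.
2. If $T'\ne T$ and $|T'|\le t$, then either $T'\in\mathcal C_t$ or $|T'|\le t-3$. In both cases $|T'\cap T|\le t-2$. The variables $X_i$, $i\in T'$, are then mutually independent by part 1 of Lemma 3, and the statement holds.
3. If $|T'|>t$, then $|T'|\ge t+3$. The order is at least $t+1$, and the statement holds by Lemma 4.

So each member of $F$ has a toric family which violates it and no other member. To realize a subset of $F$, take the product of the families belonging to the statements outside the subset. For $F$ itself take constants. □

**Corollary:** The number of probabilistic models over $n$ variables is $2^{\Theta(n2^n)}$. The same is true if the variables are required to be real-valued, or to be toric.

## ENTROPY AND DENSITIES

One might hope to describe the models above by a more general entropy, perhaps one which records dimensions or renormalized infinite quantities. The following definition covers any such function which detects independence by the usual equation.

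A semi-graphoid $M$ is *additive* if there are an abelian group and a function $h$, from the subsets of $N$ to that group, such that

$$I(a,K,b)\in M\iff h(Ka)+h(Kb)=h(K)+h(Kab).$$

Both the group and the function may depend on $M$. The models of structural imsets are exactly those obtained from a real submodular $h$ [Studený, 2005, Chapter 5].

Say that a distribution *has a density* if it is absolutely continuous relative to a product of $\sigma$-finite measures, one for each variable. This includes all distributions of finite or countable range, and all those with a Lebesgue density.

**Lemma 5:** The model of a distribution which has a density is additive, with $h$ taking values in a real vector space.

**Proof:** Let $p_S$ be the marginal density on $S$, with $p_\emptyset=1$. Almost surely $0<p_S(X_S)<\infty$. Let $h(S)=\log p_S(X_S)$, regarded as an element of the space of real random variables modulo almost sure equality.

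Put $g=p_{Ka}p_{Kb}/p_K$ where $0<p_K<\infty$, and $g=0$ elsewhere. This is a probability density, and $I(a,K,b)$ holds if and only if $p_{Kab}=g$ almost everywhere. The equation for $h$ says that $p_{Kab}=g$ almost everywhere on the set where $p_{Kab}>0$. Since both functions integrate to 1, the two conditions are equivalent. □

**Theorem 3:** For $n\ge5$ there are at most $n^{4\cdot2^n}$ additive models. Hence the fraction of probabilistic models which are additive is at most

$$2^{-(1/24-o(1))\,n2^n}.$$

In particular, this bounds the fraction which can be realized by discrete variables, realized with a density, or represented by a structural imset. The same bound holds within the real-valued models and within the toric models.

**Proof:** For $\sigma=I(a,K,b)$ let $u_\sigma=e_{Ka}+e_{Kb}-e_K-e_{Kab}$. This is an integer vector of Euclidean length 2 in dimension $2^n$.

Let $M$ be additive, and let $L$ be the lattice generated by the $u_\sigma$ with $\sigma\in M$. The homomorphism $e_S\mapsto h(S)$ vanishes on $L$. Thus $\sigma\in M$ if and only if $u_\sigma\in L$, and $L$ determines $M$.

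Let $r\le2^n$ be the rank of $L$, and choose $r$ linearly independent vectors $u_\sigma$ with $\sigma\in M$. By Hadamard's inequality, the sublattice they generate has covolume at most $2^r$ in its span. The covolume of $L$ is at least 1, since its square is a positive integer Gram determinant. The sublattice therefore has index at most $2^r$ in $L$.

Adjoining a generator which is not yet in the sublattice at least halves the index. So $L$ is generated by at most $2r\le2^{n+1}$ of the vectors $u_\sigma$. For $n\ge5$ we have $q\ge2^{n+1}$, and the number of such choices is at most

$$\sum_{j\le2^{n+1}}\binom qj\le\Big(\frac{eq}{2^{n+1}}\Big)^{2^{n+1}}\le n^{4\cdot2^n}.$$

The remaining claims follow from Theorem 2 and Lemma 5. □

## RELATIONAL MODELS

Lemma 3 rests on a surjection of a set onto itself which is not injective, so it is of no use for finite relations. A different free set is needed. The first step is to confine a relation's failures to a few adjacent orders.

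**Lemma 6:** For every finite nonempty relation $R$ and every $0\le k\le n-2$, there is a finite nonempty relation which agrees with $R$ on the elementary statements of order $k$, and satisfies all those whose order differs from $k$ by at least 3.

**Proof:** Choose a prime $p>\max(n,|R|)$. Regard $N$ as a subset of the field $\mathbb F_p$, and give the tuples $t\in R$ distinct labels $\ell(t)\in\mathbb F_p$.

(High orders) Let $R_1$ consist of the tuples $((t_i,g(i)))_{i\in N}$, where $t\in R$ and $g$ is any polynomial of degree at most $k+2$ whose coefficient of degree $k+2$ is $\ell(t)$. On any $k+2$ attributes the values of $g$ are arbitrary, so $R_1$ agrees with $R$ at order $k$. Any $k+3$ attributes determine $g$, and hence the whole tuple. So $R_1$ satisfies every statement of order at least $k+3$. If $k\le2$, this completes the proof.

(Low orders) Let $k\ge3$. Let $V$ be the vector space over $\mathbb F_p$ with one basis vector $[i,v]$ for each attribute $i$ and each value $v$ which it takes in $R_1$. Let $R_2$ consist of the tuples

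$$\big([i,t_i]+g(i)\big)_{i\in N},$$

where $t\in R_1$ and $g$ is any polynomial of degree at most $k-2$ with coefficients in $V$. The projection of $R_2$ on any $k-1$ attributes is a full Cartesian product. Thus every statement of order at most $k-3$ holds.

Suppose the tuples arising from $(t,g)$ and $(t',g')$ agree on a set $L$ of $k$ attributes. Put $c_i=\prod_{j\in L\setminus i}(i-j)^{-1}$. Every polynomial $\phi$ of degree at most $k-2$ satisfies $\sum_{i\in L}c_i\phi(i)=0$. Taking $\phi=g'-g$ gives

$$\sum_{i\in L}c_i\big([i,t_i]-[i,t_i']\big)=0.$$

The $c_i$ are nonzero, so $t_L=t_L'$, and then $g=g'$.

Hence $R_2$ is a union of copies of $R_1$, one for each $g$, and tuples from different copies never agree on $k$ attributes. A statement of order at least $k$ therefore holds in $R_2$ if and only if it holds in $R_1$. □

**Theorem 4:** For every $n\ge2$ there is a set of at least $(n-1)2^n/24$ elementary statements which is free in the class of relational models. Hence there are $2^{\Theta(n2^n)}$ relational models.

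**Proof:** There are $\lfloor n/2\rfloor2^{n-2}$ statements of the form $I(2j-1,K,2j)$. Divide them according to their order modulo 3, and let $F'$ be a largest class. It has the required size. By taking products, it suffices to violate each member of $F'$ while satisfying the others.

Let $\sigma=I(a,K,b)\in F'$, and let $E=N\setminus Kab$. Define a relation $R$ with entries 0 and 1 by Table 2.

| $a$ | $b$ | attributes in $K$ | attributes in $E$ |
|---|---|---|---|
| 1 | 1 | all 0 | every combination |
| 0 | 1 | all 0 | all 0 |
| 1 | 0 | all 0 | all 1 |

Table 2: a relation which violates $I(a,K,b)$

The last two tuples agree on $K$, and no tuple has $a=b=0$. So $\sigma$ fails.

Consider $I(a,L,b)$ with $|L|=|K|$ and $L\ne K$. Then $L$ contains some $x\in E$. The value $x=0$ forces $b=1$, and the value $x=1$ forces $a=1$. In either case one of the two attributes is constant, and the statement holds.

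Consider $I(x,L,y)$ with $x,y\notin\{a,b\}$, and two tuples which agree on $L$. If their common values on $L$ include $a=0$ or $b=0$, the tuples are equal. Otherwise the required tuple is found in the first row of the table. So this statement holds too.

Thus $\sigma$ is the only member of $F'$ of order $|K|$ which fails in $R$. Lemma 6 preserves this and makes the members of every other order hold. The upper bound on the number of models is Theorem 1. □

## SEMI-GRAPHOIDS

The axioms alone permit a further factor of $n$. The upper bound below adapts the container method for independent sets [Kleitman and Winston, 1982; Sapozhenko, 2001].

**Theorem 5:** The number of semi-graphoids over $n$ variables is $2^{(1/2+o(1))q}=2^{(1/16+o(1))n^22^n}$.

**Proof:** (Lower bound) For $n\ge3$, exactly $q/2$ elementary statements have even order. Any set of them, together with the statements having an empty side, is a semi-graphoid. Indeed, the defining equivalence is trivial if $A$, $B$ or $C$ is empty. Otherwise its left side is not elementary, and its right side would need two elementary statements of consecutive orders, so both sides are false.

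(Upper bound) Every semi-graphoid obeys

$$I(a,K,b)\wedge I(a,Kb,c)\iff I(a,K,c)\wedge I(a,Kc,b).$$

Call two elementary statements *neighbors* if they form one side of such an equivalence. A statement $\sigma=I(a,K,b)$ has two neighbors for each $c\notin\{a,b\}$. They are $I(a,Kb,c)$ and $I(b,Ka,c)$ if $c\notin K$, and $I(a,K\setminus c,c)$ and $I(b,K\setminus c,c)$ if $c\in K$. The neighbor graph is thus regular of degree $D=2(n-2)$.

Each neighbor $\tau$ of $\sigma$ comes with an equivalence $\sigma\wedge\tau\iff\sigma'\wedge\tau'$. For fixed $\sigma$, triples $\{\tau,\sigma',\tau'\}$ belonging to different $c$ are disjoint.

Fix a semi-graphoid $M$, and let $p=n^{-1/5}$. Form a sample $S$ by including each elementary statement independently with probability $p$. Call $\sigma$ *settled* if one of its triples lies in $S$ and has $\tau\in M$. In that case $\sigma\in M$ if and only if $\sigma',\tau'\in M$. So $S$ and $S\cap M$ determine the set $U$ of unsettled statements, and they determine $M$ outside $U$.

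A statement with $m$ neighbors in $M$ has at least $m/2$ disjoint triples which could settle it. It is therefore unsettled with probability at most $e^{-p^3m/2}$. Let $w$ count the ordered pairs of neighbors $(\sigma,\tau)$ with $\sigma\in U$ and $\tau\in M$. Since $me^{-p^3m/2}\le p^{-3}$, the expectation of $w$ is at most $q/p^3$. By Markov's inequality, some sample has both $|S|\le3pq$ and $w\le3q/p^3$. Fix such a sample.

Let $H$ consist of the members of $U$ having more than $pD$ neighbors in $U$, and let $C=U\setminus H$. Each member of $M\cap H$ contributes more than $pD$ to $w$, so

$$|M\cap H|\le\frac{3q}{p^4D}=o(q).$$

Counting the links from $C$ to the complement of $U$ gives

$$(1-p)D|C|\le D(q-|U|)\le D(q-|C|),$$

so $|C|\le q/(2-p)$.

Now $M$ is specified by $S$, $S\cap M$, $M\cap H$ and $M\cap C$. The first three sets have size $o(q)$, so there are $2^{o(q)}$ choices for them. They determine $C$, which leaves at most $2^{q/(2-p)}$ choices for the fourth. □

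## APPLICATIONS

Theorem 1 supplies a perfect representation which is valid for every distribution. It consists of $n$ integer vectors in place of the one vector of a structural imset, and an elementary statement is read from it by a linear program in $2^{n-1}$ unknowns. Theorem 2 shows that no representation is shorter by more than a constant factor, even on average. By Theorem 4 the same is true for relations. Theorems 3 and 4 also show that almost no relational model is the model of a discrete distribution.

The results bear on inference as well. For a distribution with a density, Lemma 5 shows that $\sigma$ follows from any set of elementary statements whose vectors span $u_\sigma$. The set $F$ of Theorem 2 therefore contains a subset of at most $2^n$ statements which implies all of $F$ for discrete variables. For real-valued variables, none of the $(n-1)2^n/24$ or more members of $F$ follows from all the others together. An inference rule proved by an entropy identity thus needs a separate proof before it is applied without a density. d-Separation is not affected, because its soundness depends only on the semi-graphoid axioms.

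Two limitations should be noted. The phrase "almost all" refers to counting models, and says nothing about how often they arise in practice. Also, the upper and lower bounds for the probabilistic and relational classes differ by a factor of about 48. The exact constants, and whether they agree for the two classes, remain open.

## REFERENCES

T. Boege & T. Kahle, "Construction Methods for Gaussoids," *Kybernetika,* 56; arXiv:1902.11260. 2020.

Y. Desmedt & Y. Frankel, "Perfect Homomorphic Zero-Knowledge Threshold Schemes over any Finite Abelian Group," *SIAM Journal on Discrete Mathematics,* 7. 1994.

R. Fagin, "Multivalued Dependencies and a New Normal Form for Relational Databases," *ACM Transactions on Database Systems,* 2. 1977.

R.L. Graham & N.J.A. Sloane, "Lower Bounds for Constant Weight Codes," *IEEE Transactions on Information Theory,* 26. 1980.

R.L. Graham, A.C. Yao & F.F. Yao, "Information Bounds Are Weak in the Shortest Distance Problem," *Journal of the ACM,* 27. 1980.

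D.J. Kleitman & K.J. Winston, "On the Number of Graphs without 4-Cycles," *Discrete Mathematics,* 41. 1982.

D.E. Knuth, "The Asymptotic Number of Geometries," *Journal of Combinatorial Theory A,* 16. 1974.

H.W. Lenstra, Jr., "Euclidean Number Fields of Large Degree," *Inventiones Mathematicae,* 38. 1977.

G. Loho, A. Padrol & G. Poullot, "Many Rays of the Submodular Cone," arXiv:2510.03177. 2025.

F. Matúš, "On Equivalence of Markov Properties over Undirected Graphs," *Journal of Applied Probability,* 29. 1992.

Y. Sagiv & S.F. Walecka, "Subset Dependencies and a Completeness Result for a Subclass of Embedded Multivalued Dependencies," *Journal of the ACM,* 29. 1982.

A.A. Sapozhenko, "On the Number of Independent Sets in Extenders," *Discrete Mathematics and Applications,* 11. 2001.

A. Shamir, "How to Share a Secret," *Communications of the ACM,* 22. 1979.

M. Studený, "Conditional Independence Relations Have No Finite Complete Characterization," *Transactions of the 11th Prague Conference,* Vol. B. 1992.

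M. Studený, *Probabilistic Conditional Independence Structures,* Springer, London. 2005.

T. Verma, "Some Mathematical Properties of Dependency Models," *Technical Report,* Cognitive Systems Laboratory, UCLA. 1987. (As reported in the next item.)

T. Verma & J. Pearl, "Influence Diagrams and d-Separation," *Technical Report R-101,* Cognitive Systems Laboratory, UCLA. 1988.
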